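\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\def\given{{\hskip1pt|\hskip1pt}}
\def\E{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{How long can a minimax deviation strategy ignore its learning sample?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimax deviation (minimax regret) strategy may be forced to ignore a supervised learning sample. We determine how long such a sample can be. If there are $m$ models and a sample of length $n$ is ignored, then the relative deviation $\rho$ of recognition without learning satisfies
$\rho(1+\rho)^n\le (m-1)\,n^n/(n+1)^{n+1}$.
This bound on $\rho$ is asymptotically exact however $m+n$ tends to infinity. In particular, for losses in $[0,1]$ and a fixed deviation $D$, the longest ignored sample has length asymptotic to $\ln m/\ln\frac1{1-D}$, while uniform convergence gives the bound $\ln m/(2D^2)$. We also bound every later plateau of the learning curve, and find the exact threshold at each $n$ for two states with a known distribution of signals.
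\end{abstract}

\section{Introduction}
A good recognition method is expected to profit from its learning sample. Schlesinger and Vodolazskiy \cite{SV17,SV15} argue that this should be so even for samples of two or three elements. They show that minimax strategies may disregard a sample of any length, and recommend minimax deviation strategies instead. These are consistent, and the argument against minimax strategies applies to them only when one strategy is optimal for all models \cite[Theorems 4--6]{SV17}. Consistency, however, does not tell at what length the sample begins to be used.

\begin{example}\label{ex1}
An object has five equally probable signals $x\in\{1,\dots,5\}$, two states and five models $\theta\in\{1,\dots,5\}$. The conditional probability of state $2$ is $0.6$ if $x=\theta$ and $0.4$ otherwise. When the model is known, the least probability of error is $0.40$. The strategy that always chooses state $1$ errs with probability $0.44$, so it deviates from the optimum by $0.04$ on every model.

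Give the models equal weights. One labelled example changes the odds of two models by a factor of at most $1.5$. Since $1.5^3<4$, no sample of three examples raises the posterior weight of a model to $1/2$. The constant strategy is therefore the only one with the least average deviation, and any other strategy deviates by more than $0.04$ on some model. So the minimax deviation strategy ignores all three examples.
\end{example}

\begin{example}\label{ex2}
Let there be $m=k^2$ models, $k\ge2$, and no informative signal. The state is a uniformly random set of $k$ models that contains the true one. One may name a model, losing $0$ if it belongs to the current state and $1$ otherwise, or refuse to decide and lose $D>0$. Refusal has deviation $D$ on every model. One example leaves $k$ equally likely candidates, and naming one of them succeeds with probability $\frac1k+\frac{k-1}{k}\cdot\frac1{k+1}=\frac2{k+1}$. Naming another model is worse. By the argument of Example~\ref{ex1}, the example is ignored whenever
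$$D<\frac{\sqrt m-1}{\sqrt m+1}.$$
We will see that no object with $m$ models and losses in $[0,1]$ ignores an example at a deviation above this value.
\end{example}

It is known that minimax regret can ignore data. Savage \cite{Savage} regarded it as free of this defect. Parmigiani \cite{Parmigiani} constructed relevant experiments to which it assigns no value, and Sadler \cite{Sadler} re-examined that criticism. Stoye \cite{Stoye} showed that in treatment choice no-data rules arise as the support of a covariate grows. Recent work settles particular problems: doing nothing is the unique minimax regret rule in the policy problem of \cite{MPW}, while two observations per arm already lower the minimax regret in the design problem of \cite{Yamin}.

For arbitrary learning data the ignored length has no bound. If the labels in the sample of Example~\ref{ex1} are replaced by coin tosses with probability close to one, the same argument works for as long a sample as we please. A supervised sample cannot be weakened in this way, because it comes from the distribution that defines the risk. This leads to our question. \emph{Given the number $m$ of models and the deviation $D$ attainable without learning, how many labelled examples can be ignored?}

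The best general answer that we can draw from earlier work uses empirical risk minimization over the $m$ optimal strategies. By the maximal form of Hoeffding's inequality \cite{BLM}, its deviation is at most $\sqrt{\ln m/(2n)}$. Hence a sample is used when $n>\ln m/(2D^2)$. In Example~\ref{ex1} this requires $503$ examples.

We show that the correct order for small $D$ is $\ln m/D$, with no assumption on noise. Theorem~\ref{thMain} gives an explicit bound, and Theorem~\ref{thSharp} shows that it is asymptotically exact for every relation between $m$ and $n$. Theorem~\ref{thPlateau} treats examples added to an existing sample and replaces $m$ by a growth function. Theorem~\ref{thKnown} gives an exact answer, independent of $m$, for two states and a known distribution of signals.

\section{Basic definitions}
We use the setting of \cite{SV17}. An object consists of finite sets $X$ of signals, $Y$ of states and $\Theta$ of models, probabilities $p(x,y;\theta)$, and a loss function $\omega:Y\times Y\to[0,1]$. Here $\omega(y,y')$ is the loss of decision $y'$ in state $y$. We write $m=|\Theta|$ and assume $m\ge2$. A \emph{classification object} has $Y=\{1,2\}$, with loss $1$ for a wrong decision and $0$ for a correct one.

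A sample of length $n$ is a sequence $z=(z_1,\dots,z_n)$ of examples $z_i=(x_i,y_i)$. The examples and the current pair $(x,y)$ are independent, each with distribution $p(\cdot,\cdot\,;\theta)$. The probability of the sample is denoted $p(z;\theta)$. A pair $(x,z)$ is \emph{possible} if it has positive probability under some model.

A strategy $q\in Q_n$ makes decision $y'$ with probability $q(y'\given x,z)$. Its risk $R(q,\theta)$ is its expected loss, and its \emph{accuracy} is $1-R(q,\theta)$. For each $\theta$ we fix a function $h_\theta:X\to Y$ of least risk on that model. No strategy, with or without a sample, has smaller risk on $\theta$. Put
$$\Delta(q,\theta)=R(q,\theta)-R(h_\theta,\theta),\qquad
D_n=\min_{q\in Q_n}\max_{\theta\in\Theta}\Delta(q,\theta).$$
A strategy attaining $D_n$ is a \emph{minimax deviation strategy}. Clearly $D_0\ge D_1\ge\dots$.

\begin{definition}
An object ignores samples of length $n\ge1$ if $D_n=D_0>0$. It ignores them strictly if, moreover, there is a function $h:X\to Y$ such that every minimax deviation strategy in $Q_n$ makes decision $h(x)$ on every possible pair $(x,z)$.
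\end{definition}
In the first case some minimax deviation strategy does not look at the sample, and in the second case none does. Our upper bounds assume only the first property. Our constructions have the second.

\begin{definition}
Let $A_\theta=1-R(h_\theta,\theta)$ and $A=\max_\theta A_\theta$. The relative deviation of an object with $D_0>0$ is
$$\rho=\frac{D_0}{A-D_0}.$$
\end{definition}
The denominator is positive, because using $h_\sigma$ with a uniformly random $\sigma\in\Theta$ gives $D_0\le A(1-1/m)$. We always have $\rho\ge D_0/(1-D_0)$, with equality when $A=1$.

We will use the numbers
$$\gamma_n=\max_{0\le t\le1}t^n(1-t)=\frac{n^n}{(n+1)^{n+1}},\qquad
\frac1{e(n+1)}<\gamma_n<\frac1{en}.$$
\begin{definition}
The threshold $r(m,n)$ is the positive root of the equation
$$r(1+r)^n=(m-1)\gamma_n .$$
\end{definition}
The threshold increases with $m$ and satisfies
\begin{equation}\label{rBounds}
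r(m,n)<(m\gamma_n)^{1/(n+1)},\qquad r(m,n)<m^{1/n}-1 .
\end{equation}
The first inequality is immediate. For the second, substitute $r=m^{1/n}-1\ge(\ln m)/n$ to get $r(1+r)^n\ge (m\ln m)/n\ge(m-1)/n>(m-1)\gamma_n$.

\section{Samples that cannot be ignored}
\begin{theorem}\label{thMain}
If an object with $m$ models ignores samples of length $n$, then $\rho\le r(m,n)$.
\end{theorem}
The proof tests one randomly chosen model on the sample. The device of switching with a probability proportional to an observed payoff is familiar from Schlag's imitation rules \cite{Schlag}.

\begin{proof}
Let $D=D_0>0$ and suppose that $\rho>r(m,n)$. We construct a strategy in $Q_n$ whose deviation is less than $D$ on every model.

Let $q_0\in Q_0$ attain $D_0$. The strategy $q$ draws $\sigma\in\Theta$ uniformly. With probability
$$\prod_{i=1}^n\big[1-\omega(y_i,h_\sigma(x_i))\big]$$
it makes decision $h_\sigma(x)$, and otherwise it follows $q_0$.

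Fix a model $\theta$. If $A_\theta<D$, then $\Delta(q,\theta)\le A_\theta<D$. So assume $A_\theta\ge D$. Let $a$ and $b_\sigma$ be the accuracies of $q_0$ and $h_\sigma$ on $\theta$. Given $\sigma$, the test is passed with probability $b_\sigma^n$, independently of the current pair. Hence
$$1-R(q,\theta)=a+\frac1m\sum_{\sigma\in\Theta}b_\sigma^n(b_\sigma-a).$$
By the definition of $\gamma_n$, we have $b^n(b-a)\ge-\gamma_na^{n+1}$ for all $a,b\ge0$. Apply this to the terms with $\sigma\ne\theta$ and use $b_\theta=A_\theta$. This gives
$$1-R(q,\theta)\ge f(a):=a+\frac1m\Big[A_\theta^n(A_\theta-a)-(m-1)\gamma_na^{n+1}\Big].$$
The function $f$ is non-decreasing on $[0,1]$, since $A_\theta\le1$ and $(n+1)\gamma_n\le1$. Also $a\ge a_0:=A_\theta-D\ge0$. Therefore
$$\Delta(q,\theta)\le A_\theta-f(a_0)=D-\frac1m\Big[A_\theta^nD-(m-1)\gamma_na_0^{n+1}\Big].$$
If $a_0=0$, the bracket is positive. If $a_0>0$, then $D\ge\rho a_0$ and $A_\theta\ge(1+\rho)a_0$, so the bracket is at least
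$$a_0^{n+1}\big[\rho(1+\rho)^n-(m-1)\gamma_n\big]>0 .$$
Thus $\Delta(q,\theta)<D$ for all $\theta$, and $D_n<D_0$.
\end{proof}

Since $\rho\ge D_0$ and $1+\rho\ge1/(1-D_0)$, an ignored length $n$ satisfies
\begin{equation}\label{absolute}
e\,nD_0\,(1-D_0)^{-n}<m-1 .
\end{equation}
In particular $n<\ln m/D_0$, for otherwise the left side would be at least $e\,m\ln m$.

\section{Objects that ignore their samples}
All our constructions rely on the classical fact that a Bayesian strategy with constant risk is minimax \cite[Section 5.1]{LC}. We need it in the following form.

\begin{lemma}\label{lem}
Let $h:X\to Y$ have the same deviation $D>0$ on all models. Suppose there are positive weights $\tau(\theta)$ such that, for every possible pair $(x,z)$ with $z$ of length $n$, the decision $y'=h(x)$ is the only minimizer of
$$\sum_{\theta\in\Theta}\tau(\theta)p(z;\theta)\sum_{y\in Y}p(x,y;\theta)\,\omega(y,y').$$
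Then $D_0=D$ and the object strictly ignores samples of length $n$.
\end{lemma}
\begin{proof}
Normalize the weights to have sum $1$. For every $q\in Q_n$,
$$\max_\theta\Delta(q,\theta)\ge\sum_\theta\tau(\theta)\Delta(q,\theta)\ge\sum_\theta\tau(\theta)\Delta(h,\theta)=D .$$
The second inequality is strict unless $q$ agrees with $h$ on all possible pairs. Since $h$ attains $D$, the lemma follows.
\end{proof}

Below, the posterior distribution of models is the one proportional to $\tau(\theta)p(z;\theta)$. The next definition generalizes Example~\ref{ex2}.

\begin{definition}
A betting object has a single signal, a set $S$ of states, a subset $S_\sigma\subset S$ for each $\sigma\in\Theta$, and a number $c\in(0,1)$. The decisions are the bets $\sigma\in\Theta$ and a refusal $*$. A bet $\sigma$ loses $0$ if the state belongs to $S_\sigma$ and $1$ otherwise. The refusal loses $1-c$.
\end{definition}
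To have one set of states and decisions, take for $Y$ the disjoint union of $S$, $\Theta$ and $\{*\}$. Give states outside $S$ probability zero, and give decisions in $S$ loss $1$.

Suppose that in a betting object $A_\theta=A>c$ for all $\theta$, and that after every possible sample of length $n$ every bet has posterior accuracy less than $c$. Then Lemma~\ref{lem} applies to the refusal, and we obtain $D_0=A-c$ and $\rho=D_0/c$.

We give three constructions, for large, moderate and small relative deviation. The first uses the standard independence properties of linear forms over a finite field.

\begin{proposition}\label{prLarge}
Let $n\ge1$, let $\ell\ge3$ be a prime and let $1\le b\le\ell$ be an integer. Some object with $b\,\ell^{n+1}$ models, $A=1$ and $1+\rho=\ell b/(b+1)$ strictly ignores samples of length $n$.
\end{proposition}
\begin{proof}
Let $V=\mathbb{F}_\ell^{\,n+1}$. Consider the betting object with
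$$\Theta=V\times\{1,\dots,b\},\qquad S=V\times\mathbb{F}_\ell^{\,b},\qquad c=\frac1\ell+\frac1{b\ell},$$
$$S_{(v,j)}=\{(\xi,\eta)\in S:\ \eta_j=\langle v,\xi\rangle\}.$$
Under model $\theta$ the state is uniform on $S_\theta$. Two different sets $S_\sigma$ and $S_\theta$ are different hyperplanes of $S$. Hence a bet $\sigma$ has accuracy $1$ on model $\sigma$ and $1/\ell$ on every other model.

With equal weights, the posterior distribution is uniform on the models whose sets contain all examples $(\xi^1,\eta^1),\dots,(\xi^n,\eta^n)$. For a possible sample there are at least $b\ell$ such models. Indeed, if $\xi^1,\dots,\xi^n$ are linearly independent, then for each $j$ the equations $\langle v,\xi^i\rangle=\eta^i_j$ have $\ell$ solutions $v$. If they are dependent, the equations are solvable for at least one $j$, and then they have at least $\ell^2\ge b\ell$ solutions.

So the posterior accuracy of any bet is at most $\frac1\ell+\frac1{b\ell}\big(1-\frac1\ell\big)<c$. Finally, $1+\rho=1/c$.
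\end{proof}

\begin{proposition}\label{prModerate}
Let $0<c<1$. For all sufficiently large $n$, some object with $\lceil n^3c^{-n}\rceil$ models, $A=1$ and $D_0=1-c$ strictly ignores samples of length $n$.
\end{proposition}
\begin{proof}
Put $m=\lceil n^3c^{-n}\rceil$, $K=n^4$, $\pi=c(1-3/n)$ and $S=\{1,\dots,K\}$. Form $m$ sets $S_\theta$ by including each state in each set independently with probability $\pi$. We use the Chernoff bound: a binomial variable with mean $\mu$ differs from $\mu$ by $\varepsilon\mu$ or more with probability at most $2e^{-\varepsilon^2\mu/3}$, for $0<\varepsilon\le1$.

Taking $\varepsilon=1/n$, we find that the inequalities
$$|S_\theta|\ge(1-1/n)\pi K,\qquad |S_\theta\cap S_\sigma|\le(1+1/n)\pi^2K\quad(\sigma\ne\theta)$$
all hold, except with probability at most $2m^2e^{-\pi^2n^2/3}$. This tends to zero because $\ln m=O(n)$.

The number of sets containing $n$ given states, not necessarily distinct, is binomial. For large $n$ its mean is at least $m\pi^n\ge n^3(1-3/n)^n\ge n^3/25$. Taking $\varepsilon=1/2$, we find that every sequence of $n$ states lies in at least $n^3/50\ge n^2$ sets, except with probability at most $2K^ne^{-n^3/300}$. This also tends to zero. Fix sets with all these properties.

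Consider the betting object in which the state is uniform on $S_\theta$ under model $\theta$. Take $\tau(\theta)$ proportional to $|S_\theta|^n$. Every posterior distribution is then uniform on at least $n^2$ models. The accuracy of a bet $\sigma$ on a model $\theta\ne\sigma$ is at most
$$\pi\,\frac{1+1/n}{1-1/n}\le c\,(1-1/n).$$
Its posterior accuracy is therefore at most $n^{-2}+c-c/n$, which is less than $c$ for $n>1/c$.
\end{proof}

In the third construction each model makes a few observations slightly rarer than the rest. A sample can support a model only by speaking against its competitors, and this takes many examples.

\begin{proposition}\label{prSmall}
Let $n\ge1$ and $1\le d<K$ be integers, let $s>0$, and let
$$\beta=1-e^{-s(K-1)/n},\qquad \frac{d}{1+(K-1)e^{-s}}<\varepsilon<1 .$$
There are objects of the following kinds that have $\binom Kd$ models and strictly ignore samples of length $n$:

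(a) a classification object with
$$D_0=\frac{d\beta(1-\varepsilon)}{2K-d\beta-K\varepsilon\beta},\qquad \rho=\frac{d\beta(1-\varepsilon)}{K-d\beta};$$

(b) if $K\ge2d$, a betting object with
$$D_0=\frac{d\beta(1-\varepsilon)}{K-d\beta},\qquad \rho\ge\frac{d\beta(1-\varepsilon)}{K-d}.$$
\end{proposition}
\begin{proof}
The models are the $d$-element subsets $\theta$ of $\{1,\dots,K\}$, with equal weights. Put $u_\theta(j)=1-\beta$ for $j\in\theta$ and $u_\theta(j)=1$ otherwise.

In case (a), let $X=\{1,\dots,K\}$ and
$$p(j,1;\theta)=\frac{u_\theta(j)}C,\qquad p(j,2;\theta)=\frac{1-\varepsilon\beta}C,\qquad C=2K-d\beta-K\varepsilon\beta .$$
In case (b), let $S=\{1,\dots,K\}$, let state $j$ have probability $u_\theta(j)/(K-d\beta)$, and put
$$S_\sigma=S\setminus\sigma,\qquad 1-c=\frac{d(1-\varepsilon\beta)}{K-d\beta}.$$
The condition $K\ge2d$ ensures that $c>0$.

Let $n_j$ count the examples $(j,1)$ in case (a) and the examples with state $j$ in case (b). In both cases the posterior weight of $\theta$ is proportional to $\prod_{j\in\theta}w_j$, where $w_j=(1-\beta)^{n_j}\le1$.

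Fix $i\in\{1,\dots,K\}$. By the inequality of arithmetic and geometric means,
$$W:=\sum_{j\ne i}w_j\ge(K-1)(1-\beta)^{n/(K-1)}=(K-1)e^{-s}.$$
Let $E_k$ be the elementary symmetric polynomial of degree $k$ in the numbers $w_j$, $j\ne i$. Multiplying each monomial of $E_{d-1}$ by each variable absent from it produces each monomial of $E_d$ exactly $d$ times. The absent variables have sum at least $W-d+1$, so $dE_d\ge(W-d+1)E_{d-1}$. The posterior probability that $i\in\theta$ is therefore
$$\frac{w_iE_{d-1}}{w_iE_{d-1}+E_d}\le\frac{E_{d-1}}{E_{d-1}+E_d}\le\frac d{W+1}<\varepsilon .$$
Thus, after any sample, the posterior mean of every $u_\theta(i)$ exceeds $1-\varepsilon\beta$.

In case (a) this makes decision $1$ strictly better than decision $2$ at every signal. On every model the constant decision $1$ has deviation $d\beta(1-\varepsilon)/C$ and accuracy $(K-d\beta)/C$. Lemma~\ref{lem} gives the assertion.

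In case (b) the risk of a bet $\sigma$ is $\sum_{i\in\sigma}u_\theta(i)/(K-d\beta)$, and its posterior mean exceeds $1-c$. The best decision on model $\theta$ is the bet $\theta$, with risk $d(1-\beta)/(K-d\beta)$. This gives the stated $D_0$. The bound on $\rho=D_0/c$ follows from $c\le(K-d)/(K-d\beta)$.
\end{proof}

\begin{theorem}\label{thSharp}
Let $\rho^*(m,n)$ be the supremum of $\rho$ over the objects with at most $m$ models that strictly ignore samples of length $n$. Then
$$\frac{\rho^*(m,n)}{r(m,n)}\to1\qquad\text{as }m+n\to\infty,\quad m\ge2,\ n\ge1 .$$
If $m\to\infty$ and $(\ln m)/n\to0$, this remains true when the supremum is restricted to classification objects.
\end{theorem}
\begin{proof}
The ratio is at most $1$ by Theorem~\ref{thMain}. Every sequence with $m+n\to\infty$ has a subsequence of one of the four kinds below. It suffices to show that in each case the lower limit of the ratio is at least $1$.

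\emph{Case 1: $(\ln m)/n\to\infty$.} Then $(m/n)^{1/(n+1)}\to\infty$. Let $\ell$ be the largest prime not exceeding this number. The ratio of consecutive primes tends to one, so $\ell\sim(m/n)^{1/(n+1)}$. Put $b=\min(n,\ell)$. Then $b\,\ell^{n+1}\le m$ and $b/(b+1)\sim n/(n+1)$. Proposition~\ref{prLarge} gives
$$\rho\sim\frac n{n+1}\Big(\frac mn\Big)^{1/(n+1)}=(m\gamma_n)^{1/(n+1)},$$
and the last expression exceeds $r(m,n)$ by (\ref{rBounds}).

\emph{Case 2: $(\ln m)/n\to\lambda\in(0,\infty)$.} Then $n\to\infty$. For any $c\in(e^{-\lambda},1)$ we eventually have $\lceil n^3c^{-n}\rceil\le m$, and Proposition~\ref{prModerate} gives $\rho=1/c-1$. Hence $\liminf\rho^*\ge e^\lambda-1$. By (\ref{rBounds}), $\limsup r\le e^\lambda-1$.

\emph{Case 3: $(\ln m)/n\to0$ and $m\to\infty$.} Fix an integer $J\ge3$. Apply Proposition~\ref{prSmall}(a) with $d=\lfloor\ln m/(1+\ln J)\rfloor$ and
\begin{equation}\label{param}
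K=Jd,\qquad s=\ln J-\ln\ln J,\qquad \varepsilon=1/\ln J .
\end{equation}
This $\varepsilon$ is allowed, since $1+(K-1)e^{-s}>Ke^{-s}=d\ln J$. The number of models is $\binom{Jd}d\le(eJ)^d\le m$. We have $K\to\infty$ and $K/n\to0$, so $\beta\sim sK/n\to0$ and
$$\rho\sim\frac{ds(1-\varepsilon)}n\sim\frac{\ln m}n\cdot\frac{(\ln J-\ln\ln J)(1-1/\ln J)}{1+\ln J}.$$
The last factor tends to $1$ as $J\to\infty$. By (\ref{rBounds}), $r<m^{1/n}-1\sim(\ln m)/n$. Only classification objects have been used in this case.

\emph{Case 4: $m$ is constant and $n\to\infty$.} Let $\nu>0$ solve $\nu e^{\nu+1}=m-1$. By (\ref{rBounds}) the numbers $nr$ are bounded. Also $nr(1+r)^n\to(m-1)/e$, and so $nr\to\nu$. Apply Proposition~\ref{prSmall}(b) with $d=1$, $K=m$ and $s=1+\nu$. Since $(m-1)e^{-s}=\nu$, any $\varepsilon\in(1/(1+\nu),1)$ is allowed. Then
$$n\rho\ge\frac{n\beta(1-\varepsilon)}{m-1}\to(1+\nu)(1-\varepsilon).$$
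This limit approaches $\nu$ as $\varepsilon$ decreases to $1/(1+\nu)$.
\end{proof}

Example~\ref{ex2} shows that there are also cases of exact equality: $\rho^*(k^2,1)=r(k^2,1)=(k-1)/2$.

For large $m$ the result can be stated without the relative deviation. The objects of Cases 1 and 2 have $A=1$. In Case 3, object (b) of Proposition~\ref{prSmall} has $D_0$ equal to the $\rho$ of object (a). Hence, as $m\to\infty$, the supremum of the values $D_0$ at which length $n$ can be ignored is asymptotic to $r/(1+r)$, uniformly in $n$. For a fixed $D_0=D\in(0,1)$, inequality (\ref{absolute}) and Proposition~\ref{prModerate} show that the greatest length ignored by an object with at most $m$ models is
\begin{equation}\label{length}
\frac{\ln m}{\ln\frac1{1-D}}+O(\ln\ln m).
\end{equation}

\section{Plateaus of the learning curve}
The sequence $D_n$ might also stop decreasing after learning has begun. We now bound the length of any such plateau. Let
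$$\Pi(N)=\max_{x_1,\dots,x_N\in X}\big|\{(h_\theta(x_1),\dots,h_\theta(x_N)):\theta\in\Theta\}\big|\le m$$
be the growth function of the optimal strategies.

\begin{theorem}\label{thPlateau}
Let $t\ge0$, $n\ge1$ and $N=n+1$. For every object,
$$D_{t+n}\le D_t-\frac{(1+D_t)^N-\Pi(N)}{2^nN\,\Pi(N)} .$$
In particular, if $D_{t+n}=D_t$, then $(1+D_t)^{n+1}\le\Pi(n+1)$.
\end{theorem}
The proof combines leave-one-out symmetry, as used in \cite{HLW}, with integration along the diagonal, as in Owen's formula for the Shapley value \cite{Owen}.

\begin{proof}
Write $\Pi=\Pi(N)$ and
$$F(\delta)=\delta-\frac{(1+\delta)^N-\Pi}{2^nN\Pi}.$$
We first turn any $q_0\in Q_0$ into a strategy $q\in Q_n$ with $\Delta(q,\theta)\le F(\Delta(q_0,\theta))$ for all $\theta$.

Denote the current pair by $(x_0,y_0)$. Let $V$ be the set of vectors $(h_\sigma(x_0),\dots,h_\sigma(x_n))$, $\sigma\in\Theta$, so that $|V|\le\Pi$. For $v=(v_0,\dots,v_n)\in V$ and $0\le i\le n$, put
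$$f_i(v)=\sum_{y'\in Y}q_0(y'\given x_i)\,\omega(y_i,y')-\omega(y_i,v_i),\qquad
\varphi_i(v)=\int_0^1\prod_{j\ne i}\big(1+\lambda f_j(v)\big)\,d\lambda .$$
Then $|f_i|\le1$ and $0\le\varphi_i\le2^n$. Integrating the derivative of $\prod_{j=0}^n(1+\lambda f_j)$ gives
\begin{equation}\label{diag}
\sum_{i=0}^nf_i(v)\varphi_i(v)=\prod_{i=0}^n\big(1+f_i(v)\big)-1 .
\end{equation}

The strategy $q$ selects each $v\in V$ with probability $\varphi_0(v)/(2^n\Pi)$ and then makes decision $v_0$. With the remaining probability it follows $q_0$. It is well defined, because these probabilities have sum at most $1$ and do not depend on $y_0$. Since the $N$ pairs are exchangeable, (\ref{diag}) gives
\begin{align*}
R(q_0,\theta)-R(q,\theta)&=\frac1{2^n\Pi}\,\E_\theta\sum_{v\in V}f_0(v)\varphi_0(v)\\
&=\frac1{2^nN\Pi}\,\E_\theta\sum_{v\in V}\Big[\prod_{i=0}^n\big(1+f_i(v)\big)-1\Big].
\end{align*}
All the products are non-negative. Keep only the product for the vector generated by $h_\theta$. Its factors are independent and have mean $1+\Delta(q_0,\theta)$. So the last expectation is at least $(1+\Delta(q_0,\theta))^N-\Pi$, as required.

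Now let $q^*\in Q_t$ attain $D_t$. For each value $z$ of the first $t$ examples, apply the construction to $q^*_z=q^*(\cdot\given\cdot,z)\in Q_0$, using the other $n$ examples. The function $F$ is concave and non-decreasing on $[0,1]$. Hence the deviation of the resulting strategy on $\theta$ is at most
$$\sum_zp(z;\theta)F\big(\Delta(q^*_z,\theta)\big)\le F\big(\Delta(q^*,\theta)\big)\le F(D_t).\qedhere$$
\end{proof}

Thus a plateau at height $D>0$ is shorter than $\ln m/\ln(1+D)$, wherever it begins. For small $D$ this agrees with (\ref{length}) to first order.

Suppose that the optimal strategies of a classification object have VC dimension $d\ge1$. Sauer's lemma states that $\Pi(N)\le(eN/d)^d$ for $N\ge d$ \cite{DGL}. So on a plateau at height $D$, the number $u=(n+1)/d$ is either less than $1$ or satisfies $u\ln(1+D)\le1+\ln u$. It follows that
\begin{equation}\label{vc}
n\le(1+o(1))\,\frac dD\ln\frac1D\qquad\text{as }D\to0 .
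\end{equation}

This is exact up to a factor of two. Use Proposition~\ref{prSmall}(a) with fixed $d$, the parameters (\ref{param}) and $n=\lceil K\ln^2J\rceil$. The optimal strategies choose state $2$ on the $d$-element subsets of $X$, so they have VC dimension $d$. As $J\to\infty$,
$$\beta\sim\frac1{\ln J},\qquad D_0\sim\frac1{2J\ln J},\qquad n\sim\frac d{2D_0}\ln\frac1{D_0}.$$
The logarithm is caused by noise. If every $h_\theta$ has zero risk on its model, the one-inclusion strategy \cite{HLW} gives $D_n=O(d/n)$.

The decrease guaranteed by Theorem~\ref{thPlateau} can be exponentially small in $n$, and this cannot be avoided. In Proposition~\ref{prSmall}(a), fix $d=1$, $K$, $s$ and $\varepsilon$ and let $n\to\infty$. Then $\varepsilon K>1$, and $D_0$ has order $1/n$. Consider samples of length $Mn$ for a fixed integer $M$. The Bayesian strategy with equal weights can choose state $2$ only if some posterior weight reaches $\varepsilon$. This requires
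$$n_j-n_i\ge \frac{n\ln(\varepsilon K)}{s(K-1)}\qquad\text{for some }i,j.$$
The mean of $n_j-n_i$ is bounded, so by Hoeffding's inequality this event has probability $e^{-\Omega(n)}$. The average deviation of the Bayesian strategy is a lower bound on $D_{Mn}$. Therefore $D_{Mn}\ge D_0-e^{-\Omega(n)}$.

\section{Objects with a known distribution of signals}
With enough models, a classification object can ignore any prescribed length $n$ at a deviation arbitrarily close to $1/2$. Indeed, in Proposition~\ref{prSmall}(a) let $K\to\infty$, $s=K^{-1/2}$ and $d/K\to\lambda\in(0,1)$. Then $\beta\to1$, one may take $\varepsilon\to\lambda$, and $D_0\to\lambda/2$.

The situation changes when the probability $p(x)$ of each signal is the same for all models, as in Example~\ref{ex1}. Define $\kappa_n$ by
\begin{equation}\label{kappa}
\frac1{\kappa_n}=\min_{u>0}\Big[\frac1u+\frac{(1+u)^n}{\gamma_n}\Big].
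\end{equation}

\begin{theorem}\label{thKnown}
Let $n\ge1$, and consider classification objects whose distribution of signals does not depend on the model.

(a) If $D_{t+n}=D_t$ for some $t\ge0$, then $D_t\le\kappa_n$.

(b) Such objects can strictly ignore samples of length $n$ with $D_0$ arbitrarily close to $\kappa_n$.
\end{theorem}
\begin{proof}
(a) For $-1\le u\le1$ and $u_+=\max(u,0)$ we have
\begin{equation}\label{pointwise}
u(1+u)^n\ge\gamma_n\Big(\frac{u_+}{\kappa_n}-1\Big).
\end{equation}
This follows from the definition of $\gamma_n$ when $u\le0$, and from (\ref{kappa}) when $u>0$.

Discard the signals of probability zero and let $p_{\min}=\min_xp(x)$. Let $q^*\in Q_t$ attain $D_t$, and define $q\in Q_{t+n}$ as follows. Using the current signal $x$ and the first $t$ examples, draw a decision $y'$ according to $q^*$. Let $y''$ be the other state. If all the remaining $n$ examples equal $(x,y'')$, replace $y'$ by $y''$ with probability $(p_{\min}/p(x))^n$.

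Fix $\theta$ and consider the random variable $u=p(y''\given x;\theta)-p(y'\given x;\theta)$. Then $\Delta(q^*,\theta)=\E_\theta u_+$. Given $x$ and $y'$, the replacement has probability $\mu(1+u)^n$, where $\mu=(p_{\min}/2)^n$, and it lowers the expected loss by $u$. By (\ref{pointwise}),
$$\Delta(q,\theta)\le\Delta(q^*,\theta)-\mu\gamma_n\Big(\frac{\Delta(q^*,\theta)}{\kappa_n}-1\Big).$$
Taking $u=1/2$ in (\ref{kappa}) gives $\gamma_n/\kappa_n\le2\gamma_n+(3/2)^n\le2^n$. So $\mu\gamma_n/\kappa_n\le1$, and the right side is non-decreasing in $\Delta(q^*,\theta)$. Consequently
$$D_{t+n}\le D_t-\mu\gamma_n(D_t/\kappa_n-1),$$
which is less than $D_t$ when $D_t>\kappa_n$.

(b) Put $\delta=1/(n+1)$, so that $\delta(1-\delta)^n=\gamma_n$. The function minimized in (\ref{kappa}) is strictly convex. Its derivative at $\delta$ is non-negative, because $n/\gamma_n\ge(n+1)^2$. Hence its minimizer $\alpha$ satisfies $0<\alpha\le\delta$. Choose positive integers $k<K$ with
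\begin{equation}\label{fraction}
\frac kK<\frac{\kappa_n}\alpha=\frac{\gamma_n}{\gamma_n+\alpha(1+\alpha)^n}.
\end{equation}
Let $X=\Theta=\mathbb{Z}/K\mathbb{Z}$, let the signals be equally probable, and put
$$p(2\given x;\theta)=\begin{cases}(1+\alpha)/2,&\text{if }x-\theta\in\{0,\dots,k-1\},\\(1-\delta)/2,&\text{otherwise.}\end{cases}$$
The constant decision $1$ has deviation $\alpha k/K$ on every model. This can be made arbitrarily close to $\kappa_n$.

Let $L=(1+\alpha)/(1-\delta)$. Since $\alpha\le\delta$, we have $(1+\delta)/(1-\alpha)\le L$. So the probabilities of any sample of length $n$ under two models differ by a factor of at most $L^n$. At each signal, $k$ models favour decision $2$ by $\alpha$, and $K-k$ models favour decision $1$ by $\delta$. With equal weights, decision $1$ is therefore strictly better after every sample, provided that $k\alpha L^n<(K-k)\delta$. This inequality is equivalent to (\ref{fraction}), and Lemma~\ref{lem} applies.
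\end{proof}

The first values are
$$\kappa_1=\tfrac18,\qquad\kappa_2\approx0.0688,\qquad\kappa_3\approx0.0475,\qquad\kappa_4\approx0.0363 .$$
Substituting $u=v/n$ in (\ref{kappa}) gives $n\kappa_n\to1/\min_{v>0}(1/v+e^{1+v})\approx0.154$. For these objects, every additional example strictly lowers the minimax deviation as long as it exceeds $1/8$, however many models and signals there are. The proof waits for the current signal to recur in the sample, so it does not cover continuous signals, where the mechanism of \cite{Stoye} operates.

Let us return to Example~\ref{ex1}, where $m=5$, $D_0=0.04$ and $\rho=1/14$. Uniform convergence guarantees that $503$ examples are used. Theorem~\ref{thMain} guarantees this for $10$ examples. Theorem~\ref{thKnown} guarantees it for $4$, which is the exact answer.

\section{Conclusion}
Minimax deviation strategies do not use every supervised sample, but the lengths they can ignore are limited by the inequality
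$$\rho(1+\rho)^n\le(m-1)\frac{n^n}{(n+1)^{n+1}}.$$
When it fails, testing one random model on the sample already improves on every strategy that ignores the data. The threshold is asymptotically exact for short samples and many models, for long samples and few models, and in all intermediate cases. It marks the first strict improvement, which may be very small. At a small deviation $D$ this improvement comes within about $\ln m/D$ examples, well before uniform convergence guarantees one.

One constant remains undetermined. For classification objects with many models and small deviation, the threshold is exact in terms of $\rho$, but our examples have accuracy near $1/2$. In terms of $D$ alone they reach half of the bounds $\ln m/D$ and (\ref{vc}). We do not know the best constants for this class.

\end{document}
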